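# The Exact Approximation Threshold for Matroid-Constrained Subset Selection under the Das–Kempe Submodularity Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The submodularity ratio $\gamma$ of Das and Kempe measures how far a monotone objective is from submodular, by comparing joint and individual gains at subsets of a candidate solution. Under a cardinality constraint the best approximation ratio is $1-\mathrm e^{-\gamma}$. Under a matroid, or even a partition constraint, the published guarantees are much smaller and have no matching hardness result. This paper determines the exact threshold for every $\gamma\in(0,1)$, when the submodularity ratio is measured at feasible sets. The threshold $\rho(\gamma)$ is the endpoint of a scalar differential equation. It equals $1-(\gamma/(2-\gamma))^{\gamma^2/(2(1-\gamma))}$ for $\gamma\ge 2/11$, strictly exceeds this expression for $\gamma\le1/8$, and is $\frac12\gamma^2\ln(1/\gamma)+O(\gamma^2)$ as $\gamma\to0$. A parameter-free polynomial-time algorithm attains $\rho(\gamma)-\epsilon$ on every matroid. Attaining $\rho(\gamma)+\epsilon$ requires exponentially many value queries, already for partition constraints with unit budgets. The same threshold governs online and bandit selection over partition constraints. For objectives that are $\gamma$-weakly submodular at *all* sets, we show that $\rho(\gamma)$ remains optimal among algorithms that evaluate only feasible sets, exactly for $\gamma\ge2/3$ and up to a factor $1+o(1)$ as $\gamma\to0$.

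## I. Introduction

Subset selection asks for a small group of items with large utility, often subject to diversity or assignment requirements that form a matroid. In sparse regression, experimental design and target tracking, the utility is monotone but not submodular. Das and Kempe [1] handled such objectives through the submodularity ratio $\gamma$ and proved that greedy attains $1-\mathrm e^{-\gamma}$ under a cardinality constraint. This is optimal [2].

Matroid constraints are less well understood. Chen, Feldman and Karbasi [3] obtained the ratio $(1+1/\gamma)^{-2}$. Thiery and Ward [4] obtained a ratio that tends to $1-1/\mathrm e$ by adding an upper submodularity ratio $\beta$. The Multinoulli Extension of Zhang et al. [5] gives the same guarantee on partition constraints with a better dependence on the accuracy, and also works online. Most recently, Fu et al. [6] showed that a Poisson exchange algorithm, MGPE, attains
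$$\rho_0(\gamma)\triangleq1-\Big(\frac{\gamma}{2-\gamma}\Big)^{\frac{\gamma^2}{2(1-\gamma)}} .$$
For small $\gamma$ this is of order $\gamma^2\ln(1/\gamma)$, whereas the hardness bound of [2] is of order $\gamma$.

> **Q1:** What is the best approximation ratio that the submodularity ratio guarantees under a matroid constraint?

The offline algorithms above share a useful feature: they evaluate the objective only on feasible sets. This is often unavoidable. A vehicle cannot execute two actions at once, and a bandit learner sees only the value of the set it plays.

> **Q2:** What is the best ratio for algorithms that evaluate only feasible sets, and for online and bandit learners?

Two versions of the assumption must be distinguished. Das and Kempe require the defining inequality only at subsets of a candidate solution. Requiring it at every feasible solution gives what we call the *feasible submodularity ratio*. Much later work assumes the inequality at every set, which is called *$\gamma$-weak submodularity*. We answer Q1 and the offline part of Q2 completely under the first assumption. Under the second, we answer Q2 exactly for $\gamma\ge 2/3$ and asymptotically for small $\gamma$.

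**Table I. Guarantees and hardness, up to an additive $\epsilon$.**

| Result | Assumption | Constraint | Ratio |
|---|---|---|---|
| Residual Random Greedy [3] | weakly submodular | matroid | $\ge(1+1/\gamma)^{-2}$ |
| Distorted local search [4]; Multinoulli-SCG [5] | $(\gamma,\beta)$-weakly submodular | matroid; partition | $\ge\gamma^2(1-\mathrm e^{-\phi})/\phi$, where $\phi=\beta(1-\gamma)+\gamma^2$ |
| MGPE [6] | weakly submodular | matroid | $\ge\rho_0$ |
| Hardness [2], any queries | weakly submodular | cardinality | $\le1-\mathrm e^{-\gamma}$ |
| **Theorem 2**, feasible queries | feasible ratio | matroid | $\ge\rho$ |
| **Theorem 4**, any queries | feasible ratio | partition | $\le\rho$ |
| **Theorem 5**, feasible queries | weakly submodular | partition | $\le\rho$ if $\gamma\ge\frac23$; always $\le\rho_0+\frac{\pi^2}6\gamma^2$ |

**Our Contributions.**

1. We identify the threshold $\rho(\gamma)$ and attain it on every matroid without knowing $\gamma$. This improves on [6] for $\gamma\le1/8$.
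2. We prove a matching exponential query lower bound for every $\gamma\in(0,1)$. This is the main result.
3. We prove that $\gamma$-weak submodularity at all sets does not help feasible-query algorithms when $\gamma\ge2/3$, and helps by at most a factor $1+o(1)$ as $\gamma\to0$.
4. We show that $\rho(\gamma)$ is also the optimal online and bandit ratio over partition constraints.

## II. Related Work

**Weakly Submodular Maximization:** Standard greedy has no rank-independent guarantee over matroids [7], [8]. Fu et al. [6] solved factor-revealing linear programs numerically. Their data suggest that $\rho_0$ is the worst-case ratio of MGPE for large $\gamma$, and they leave small $\gamma$ open. Theorem 5 proves the first statement for $\gamma\ge2/3$ and settles the second asymptotically, for all feasible-query algorithms.

**Algorithmic Techniques:** Our algorithm follows the annealing idea of Oveis Gharan and Vondrák [9] and is close to non-oblivious local search [10] and Poisson exchange [6], [11]. Its analysis combines two known inequalities, one from [6] and one from [3]. What is new is that their pointwise maximum gives the exact threshold.

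**Lower Bounds:** Hiding a random optimal solution in a symmetric instance is standard [12], and [2] applied it to weakly submodular functions. Our contribution is the construction of the hidden functions.

**Online Submodular Maximization:** Our online algorithm uses the Multinoulli sampling and reweighted gradients of [5], with a new weight. For general matroids, [13] treats bandit submodular rewards and [6] attains $\rho_0$ online.

## III. Notations and Preliminaries

**Notations:** Fix $\gamma\in(0,1)$ and put
$$\kappa\triangleq1/\gamma,\qquad a\triangleq2(\kappa-1),\qquad\lambda\triangleq1+a=2\kappa-1 .$$
For $p\in[0,1]$ let
$$w_0(p)\triangleq\frac1{1+ap},\qquad w_1(p)\triangleq\frac{1-p^\gamma}{1-p},\qquad w_2(p)\triangleq\frac1{1+(\kappa-1)p},$$
with $w_1(1)=\gamma$. We write $f(T|A)\triangleq f(A\cup T)-f(A)$ and $t_+\triangleq\max\{t,0\}$. A variable used as a subscript, as in $V_b$, denotes a partial derivative.

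**Subset Selection:** Given a matroid $(\mathcal U,\mathcal I)$ of rank $r\ge1$ on $n$ elements and a monotone $f:2^{\mathcal U}\to\mathbb R_+$, the goal is to approximate $\mathrm{OPT}\triangleq\max_{S\in\mathcal I}f(S)$. Sets in $\mathcal I$ are *feasible*. A *partition constraint* has parts $\mathcal U_1,\dots,\mathcal U_K$ and requires $|S\cap\mathcal U_k|\le B_k$, where $1\le B_k\le|\mathcal U_k|$. A *feasible query* is a value query to a feasible set.

**Submodularity Ratio:** Consider the inequality
$$\sum_{e\in T}f(e|A)\ \ge\ \gamma\,f(T|A)\qquad\text{for all }T\subseteq\mathcal U\setminus A.\tag{1}$$
The function $f$ has *feasible submodularity ratio* $\gamma$ if (1) holds for every $A\in\mathcal I$. It is *$\gamma$-weakly submodular* if (1) holds for every $A\subseteq\mathcal U$. The definition in [1] also bounds $|T|$. Our algorithms use (1) only for $|T|\le\max\{r,2\}$, and our hard instances satisfy it for all $T$.

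**Online Selection:** An oblivious adversary fixes monotone functions $f_1,\dots,f_T$ with values in $[0,1]$ on feasible sets. In round $t$ the learner plays $S_t\in\mathcal I$. With *full information* it may then query $f_t$; with *bandit feedback* it sees only $f_t(S_t)$. Its $c$-regret is $c\max_{S\in\mathcal I}\sum_tf_t(S)-\mathbb E\sum_tf_t(S_t)$.

**Two Standard Tools:** By Brualdi's theorem [14], any two bases can be listed as $B=\{b_1,\dots,b_r\}$ and $O=\{o_1,\dots,o_r\}$ so that each $B-b_i+o_i$ is a base. Exponential weights with step size $\zeta$, on at most $n$ actions with nonnegative losses $\ell_t$, produces distributions $x_t$ such that, for every action $e$ [15],
$$\sum_t\langle x_t,\ell_t\rangle-\sum_t\ell_t(e)\le\frac{\ln n}\zeta+\frac\zeta2\sum_t\langle x_t,\ell_t^2\rangle.\tag{2}$$

## IV. The Threshold Function

**Definition 1.** Let $F$ solve $F(0)=0$ and $F'(p)=\Gamma(p,F(p))$, where
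$$\Gamma(p,v)\triangleq\gamma\max\Big\{\frac{1-v}{1+ap},\ \frac{1-p^\gamma-v}{1-p}\Big\}.\tag{3}$$
The *threshold* is $\rho(\gamma)\triangleq F(1)$.

Keeping only the first term of (3) gives $F_0(p)\triangleq1-(1+ap)^{-\gamma/a}$, with $F_0(1)=\rho_0$. We also put
$$\rho_1(\gamma)\triangleq1-\exp\Big(-\gamma\int_0^1\max\{w_0(p),w_1(p)\}\,\mathrm dp\Big).$$

**Theorem 1** (Proof provided in Appendix A)**.**

1. $F$ is increasing, concave and $C^1$ on $[0,1]$. Moreover $w_1\le w_2$ and $F'\le\gamma w_2$.
2. $\rho_0\le\rho\le\rho_1\le\rho_0+\frac{\pi^2}6\gamma^2$ and $\rho_1<1-\mathrm e^{-\gamma}$. In particular, $\rho_0$, $\rho$ and $\rho_1$ are all $\frac12\gamma^2\ln\frac1\gamma+O(\gamma^2)$ as $\gamma\to0$.
3. If $\gamma\ge2/11$ then $F=F_0$, so $\rho=\rho_0$. If $\gamma\le1/8$ then $\rho>\rho_0$.

The two terms of (3) come from two ways of comparing a partial solution with a base $O=\{o_1,\dots,o_r\}$. Let $b_1,\dots,b_r$ be elements, not necessarily distinct, that form a feasible set. Let $J$ contain each index of $\{1,\dots,r\}$ independently with probability $p$, and write $b_J\triangleq\{b_i:i\in J\}$. Define
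$$\Phi(p)\triangleq\mathbb Ef(b_J),\qquad G(p)\triangleq\sum_i\mathbb Ef(o_i\,|\,b_{J-i}).$$
Note that $\Phi'(p)=\sum_i\mathbb Ef(b_i|b_{J-i})$.

**Lemma 1** (Proof provided in Appendix B)**.** If $f$ is monotone with feasible submodularity ratio $\gamma$, then
$$\big(1+(\kappa-1)p\big)G+(\kappa-1)p\,\Phi'\ \ge\ \gamma\big(f(O)-\Phi\big),\tag{4}$$
$$(1-p)\,G\ \ge\ \gamma\big((1-p^\gamma)f(O)-\Phi\big).\tag{5}$$

Inequality (4) is the estimate of [6]. It compares with all of $O$ and pays for the occupied positions. Inequality (5) adapts [3] and compares only with the part of $O$ in unoccupied positions. At a local optimum $G\le\Phi'$, and together they give (3).

**Remark 1.** Concavity gives $pF'\le F$, so $\kappa F'+(\kappa-1)F\ge(1+ap)F'\ge\gamma(1-F)$. Hence $F'\ge\gamma^2-(1-\gamma+\gamma^2)F$. Thus $\rho(\gamma)$ is at least the guarantee of [4], [5] in Table I for every $\beta\ge1$.

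## V. Algorithms Attaining the Threshold

### A. Annealed Local Search over Matroids

For a base $B$, let $\Phi_B(p)$ be the expected value of the subset that keeps each element of $B$ independently with probability $p$.

> **Algorithm 1: Annealed Local Search**
>
> **Input:** accuracy $\epsilon\in(0,1)$.
> 1. Set $Q=\lceil4r^2/\epsilon\rceil$, $\tau=\epsilon/(2rQ)$ and $M=\max\{f(\{e\}):\{e\}\in\mathcal I\}$. Let $B$ be any base.
> 2. For $j=1,\dots,Q-1$, repeat the following while possible. Estimate $\Phi_B(j/Q)$, and $\Phi_{B'}(j/Q)$ for all bases $B'=B-b+e$, by sampling. Move to a $B'$ whose estimated gain exceeds $\tau M/2$.
> 3. Return $B$. Halt early if the total number of moves exceeds $4r/(\epsilon\tau)$.

**Theorem 2** (Proof provided in Appendix B)**.** Algorithm 1 can be run in time $\mathrm{poly}(n,1/\epsilon)$, using only feasible value queries and no knowledge of $\gamma$. If $f$ is monotone with feasible submodularity ratio $\gamma$, it returns a base of value at least $(\rho(\gamma)-\epsilon)\mathrm{OPT}$ with probability at least $1-\epsilon$.

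### B. Online Variant over Partition Constraints

Let $(c_1(p),c_2(p))\triangleq(1+ap,\ 1+(\kappa-1)p)$ if the first term of (3) attains the maximum at $(p,F(p))$. Otherwise let $c_1(p)=c_2(p)\triangleq1-p$. Define the weight
$$m(p)\triangleq\frac{c_2(p)}{c_1(p)}\exp\Big(-\gamma\int_p^1\frac{\mathrm ds}{c_1(s)}\Big)\in(0,1].$$

> **Algorithm 2: Reweighted Multinoulli Learning**
>
> Assign $B_k$ of the $r$ positions to part $k$, and fix one of them, $i_k$. Run exponential weights on each $\mathcal U_k$. In round $t$:
> 1. Fill each position $i$ with an independent sample $b_i$ from the current distribution of its part. Play $\{b_1,\dots,b_r\}$.
> 2. Draw $p$ uniformly from $[0,1]$, and then $J$ as in Section IV.
> 3. Charge each $e\in\mathcal U_k$ the loss $m(p)\big(1-f_t(b_{J-i_k}+e)\big)$.

**Theorem 3** (Proof provided in Appendix B)**.** Suppose each $f_t$ has feasible submodularity ratio $\gamma$ for a partition constraint. Algorithm 2 makes $n$ feasible queries per round and has $\rho(\gamma)$-regret at most $r\sqrt{2T\ln n}$. With bandit feedback, a variant has $\rho(\gamma)$-regret $O\big((r^2n\ln n)^{1/3}T^{2/3}\big)$.

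## VI. Matching Lower Bounds

Let $\mathcal P_{K,N}$ be the partition constraint with $K$ parts of size $N$ and unit budgets.

**Theorem 4** (Proof provided in Appendix C)**.** For all $\gamma\in(0,1)$ and $\epsilon>0$ there are $N$ and $c>0$ such that the following holds for all large $K$. For every randomized algorithm on $\mathcal P_{K,N}$ that makes at most $\mathrm e^{cK}$ value queries, to arbitrary sets, there is a monotone $f$ with $f(\emptyset)=0$ and feasible submodularity ratio $\gamma$ on which its expected value is at most $(\rho(\gamma)+\epsilon)\mathrm{OPT}$.

Each part contains one hidden optimal element. A feasible set is described by the fractions $b$ and $y$ of parts that hold an ordinary and a hidden element, respectively. For $\gamma\ge2/11$ its value is essentially
$$1-\big((1-y)^{-a}+ab\big)^{-\gamma/a}.$$
This equals $F(b)$ at $y=0$ and $1$ at $y=1$. Its two partial derivatives agree at $y=0$, which allows hidden elements to be disguised as ordinary ones. Smaller $\gamma$ requires a different function.

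These instances need not satisfy (1) at infeasible sets. The next theorem uses instances that do, and restricts the queries instead.

**Theorem 5** (Proof provided in Appendix D)**.** For algorithms that make only feasible queries, Theorem 4 holds with a $\gamma$-weakly submodular $f$:

1. as stated, if $\gamma\ge2/3$;
2. with $\rho_1(\gamma)$ in place of $\rho(\gamma)$, for every $\gamma\in(0,1)$.

Both parts remain true if each query also reveals the values of all subsets of the queried set.

**Corollary 1.** Consider partition constraints and objectives of feasible submodularity ratio $\gamma$. For fixed $\epsilon,c>0$, no learner with polynomially many queries per round has $(\rho(\gamma)+\epsilon)$-regret at most $\mathrm{poly}(n)T^{1-c}$. If $\gamma\ge2/3$, the same holds for bandit learners on $\gamma$-weakly submodular objectives, whatever their running time.

*Proof.* Run the learner for polynomially many rounds on one fixed hard instance, scaled into $[0,1]$, and output the set played in a random round. This would contradict Theorem 4 or Theorem 5. ∎

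**Remark 2.** The exact multilinear derivatives used by MGPE depend only on subsets of feasible sets, so Theorem 5 applies to it. Together with [6], this shows that its worst-case ratio is $\rho_0$ for $\gamma\ge2/3$ and $(1+o(1))\rho_0$ as $\gamma\to0$, up to its accuracy parameter.

**Remark 3.** The guarantee $(1+1/\gamma)^{-2}$ of [3] holds under the still weaker assumption that (1) is valid whenever $A\cup T$ is feasible. For that class no ratio above $\frac{\pi^2}6\gamma^2$ is attainable with subexponentially many queries (Appendix D.2). So that guarantee is optimal up to a constant factor.

## VII. Conclusion

When the submodularity ratio is measured at feasible sets, $\rho(\gamma)$ is the exact approximation threshold for matroid-constrained subset selection. Partition constraints with unit budgets are already the hardest case, and on them online and bandit learners reach the same ratio.

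Two cases are not settled here. For $\gamma$-weakly submodular objectives with $\gamma<2/3$, we only locate the feasible-query threshold in $[\rho,\rho_1]$. Also, our lower bounds do not apply when the objective is weakly submodular at all sets *and* the algorithm may query infeasible sets. We do not claim that $\rho$ is a barrier in that model.

## Appendix A. Properties of the Threshold Function

**Lemma 2.** If $\gamma\ge2/11$, then for $t\in(0,1]$,
$$(t^{-a}+at)^{-\gamma/a}\ \ge\ \lambda t(1+at)^{-1-\gamma/a}\ =\ 1-F_0(t)-\kappa(1-t)F_0'(t).\tag{6}$$

*Proof.* Here $1<\lambda\le10$. Put $X=(1-t)/(\lambda t)$. Then $1/t=1+\lambda X$ and $(1+at)/(\lambda t)=1+X$. Since $1+a\kappa=(\lambda^2+1)/2$, raising (6) to the power $a\kappa$ and rearranging gives the equivalent form
$$(1+X)^{(\lambda^2+1)/2}\ \ge\ 1+\frac{(1+\lambda X)^\lambda-1}{\lambda}.$$
The two sides agree at $X=0$. Comparing their derivatives, it suffices to show
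$$\frac1{\lambda-1}\ln\frac{\lambda^2+1}{2\lambda}\ \ge\ \ln(1+\lambda X)-\frac{\lambda+1}2\ln(1+X).$$
The right side is largest at $X=1/\lambda$, where it equals $R(\lambda)=\ln2-\frac{\lambda+1}2\ln(1+1/\lambda)$. We have $R(1)=0$ and
$$R'(\lambda)=\tfrac12\big(1/\lambda-\ln(1+1/\lambda)\big)\in\big[0,\,1/(4\lambda^2)\big].$$
Hence $R(\lambda)\le(\lambda-1)/(4\lambda)$.

If $\lambda\le6$, let $z=(\lambda-1)^2/(2\lambda)\le25/12$. On this range $\ln(1+z)\ge z/2$ by concavity, so the left side is at least $(\lambda-1)/(4\lambda)$. If $6\le\lambda\le10$, then $R(\lambda)\le R(10)<0.17$. Also $\ln\frac{\lambda^2+1}{2\lambda}\ge\ln\frac\lambda2\ge0.17(\lambda-1)$, by concavity and a check at $\lambda=6$ and $\lambda=10$. ∎

### Proof of Theorem 1

**1)** The function $\Gamma$ is continuous, and it is Lipschitz in $v$ uniformly on compact subsets of $p\in[0,1)$. So the solution exists and is unique on $[0,1)$. The constant $1$ also solves the equation, hence $F<1$ and $F'>0$. Near $p=1$ the second term of (3) is negative, so $F$ is $C^1$ on $[0,1]$.

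The first term of (3) decreases along the solution. The second, $Z(p)=(1-p^\gamma-F)/(1-p)$, satisfies
$$(1-p)Z'=Z-\gamma p^{\gamma-1}-F'\le w_1-\gamma p^{\gamma-1}\le0$$
by concavity of $p^\gamma$. Thus $F$ is concave.

The inequality $w_1\le w_2$ is a rearrangement of $p^{1-\gamma}\le\gamma+(1-\gamma)p$. Since $1-p^\gamma-F\le(1-F)(1-p^\gamma)$, we obtain
$$\gamma(1-F)w_0\ \le\ F'\ \le\ \gamma(1-F)\max\{w_0,w_1\}\ \le\ \gamma w_2.\tag{7}$$

**2)** Integrating (7) gives $\rho_0\le\rho\le\rho_1$. Since $w_2<1$ on $(0,1]$, we have $\rho_1<1-\mathrm e^{-\gamma}$. Finally,
$$\rho_1-\rho_0\le\gamma\int_0^1w_1\le\gamma^2\int_0^1\frac{\ln(1/p)}{1-p}\,\mathrm dp=\frac{\pi^2}6\gamma^2 .$$
The asymptotics follow from the formula for $\rho_0$.

**3)** The left side of (6) is at most $t^\gamma$. So for $\gamma\ge2/11$ we have $1-t^\gamma-F_0\le\kappa(1-t)F_0'$, and $F_0$ solves the equation of Definition 1.

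By (7), $(1-F)/(1-F_0)$ is nonincreasing, so $\rho=\rho_0$ forces $F=F_0$. At $p=1/2$ this requires $\kappa^{-\gamma/a}(1-\gamma/2)\le2^{-\gamma}$, and hence $\ln2\le\frac{\ln\kappa}a+\frac1{2-\gamma}$. For $\gamma\le1/8$ the right side is at most $\frac{\ln8}{14}+\frac8{15}<0.69$, a contradiction. ∎

## Appendix B. Analysis of the Algorithms

### B.1 Proof of Lemma 1

Let $S=b_J$, which is feasible. By (1) and monotonicity, $\sum_if(o_i|S)\ge\gamma(f(O)-f(S))$. If $i\notin J$, then $f(o_i|S)=f(o_i|b_{J-i})$. If $i\in J$, applying (1) at $b_{J-i}$ to $\{o_i,b_i\}$ gives
$$f(o_i|S)\le\kappa f(o_i|b_{J-i})+(\kappa-1)f(b_i|b_{J-i}).$$
The event $i\in J$ is independent of $J-i$, so taking expectations gives (4).

Let $O'=\{o_i:i\notin J\}$. By (1) and monotonicity, $\sum_{i\notin J}f(o_i|S)\ge\gamma(f(O')-f(S))$. The left side has expectation $(1-p)G$, and $\mathbb Ef(O')=\Phi_O(1-p)$. Applying (1) at a random subset of $O$ gives $(1-q)\Phi_O'(q)\ge\gamma(f(O)-\Phi_O(q))$. Hence $\Phi_O(q)\ge(1-(1-q)^\gamma)f(O)$, which proves (5). ∎

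### B.2 Proof of Theorem 2

If $\gamma<\epsilon$, then $\rho\le\gamma<\epsilon$ and the guarantee is trivial. Otherwise (1) at $\emptyset$ gives $M\le\mathrm{OPT}\le rM/\epsilon$. We may assume $M>0$ and scale so that $\mathrm{OPT}=1$.

The number of estimates is polynomial. By Hoeffding's inequality, $\mathrm{poly}(n,1/\epsilon)$ samples make all of them accurate to within $\tau M/8$, with probability at least $1-\epsilon$. Condition on this event. Each move then gains at least $\tau M/4$, and raising $p$ never lowers $\Phi_B(p)$. So the algorithm does not halt early. At the end of each stage, no exchange gains more than $\tau$.

Let $p_j=j/Q$. Let $v_j$ be the value of $\Phi_B(p_j)$ at the end of stage $j$, and let $v_Q$ be the value of the output. Pair $B$ with an optimal base by Brualdi's theorem. At $p=p_j$,
$$p\,(G-\Phi')=\sum_i\big(\Phi_{B-b_i+o_i}(p)-\Phi_B(p)\big)\le r\tau .$$
Lemma 1 therefore gives $\Phi'(p_j)\ge\Gamma(p_j,v_j)-rQ\tau$. Since $|\Phi''|\le r^2$,
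$$v_{j+1}\ge v_j+\Gamma(p_j,v_j)/Q-r\tau-r^2/Q^2 .$$
Concavity gives $F(p_{j+1})\le F(p_j)+\Gamma(p_j,F(p_j))/Q$.

Put $D_j=F(p_j)-v_j$, so $D_1\le1/Q$. If $D_j\ge0$, then $D_{j+1}\le D_j+r\tau+r^2/Q^2$, because $\Gamma$ decreases in $v$. If $D_j<0$, then $D_{j+1}\le1/Q$, because $v_{j+1}\ge v_j$ and $F'\le1$. Hence $D_Q\le(1+r^2)/Q+rQ\tau\le\epsilon$. ∎

### B.3 Proof of Theorem 3

At each $p$, use whichever of (4) and (5) corresponds to the maximum in (3). This gives
$$\Phi'+\frac\gamma{c_1}\Phi+\frac{c_2}{c_1}(G-\Phi')\ \ge\ \Big(F'+\frac\gamma{c_1}F\Big)f(O).$$
Multiply by $\exp(-\gamma\int_p^1\mathrm ds/c_1)$, integrate, and use $\Phi(0)\ge0$:
$$\rho f(O)-f(\{b_1,\dots,b_r\})\ \le\ \int_0^1m(p)\big(G(p)-\Phi'(p)\big)\,\mathrm dp.\tag{8}$$

Let $O$ be a best base in hindsight, listed so that $o_i$ lies in the part of position $i$. Condition on the past. For a position $i$ of part $k$, the set $b_{J-i}$ is independent of $b_i$ and distributed as $b_{J-i_k}$. So the expected right side of (8) for $f_t$ is $\sum_i\mathbb E[\langle x_t,\ell_t\rangle-\ell_t(o_i)]$, where $x_t$ and $\ell_t$ refer to the part of position $i$. Summing over $t$ and optimizing $\zeta$ in (2) gives $r\sqrt{2T\ln n}$.

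With bandit feedback, explore with probability $\pi_0$. In that case choose $e\in\mathcal U$ uniformly, say $e\in\mathcal U_k$, and play the feasible set $b_{J-i_k}+e$ instead. Charge $e$ its loss multiplied by $n/\pi_0$. All other charges are zero. These estimates are unbiased and have second moment at most $n/\pi_0$. The regret is thus at most $\pi_0T+r\sqrt{2Tn\ln n/\pi_0}$. Take $\pi_0=\min\{1,(r^2n\ln n/T)^{1/3}\}$. ∎

## Appendix C. Proof of Theorem 4

### C.1 A Continuous Profile

Throughout this appendix, $u\triangleq1-y$.

**Lemma 3.** There is a continuous function $V(b,y)$ on $[0,1]^2$, of class $C^1$ on $\{y<1\}$, with the following properties.

- **(V1)** $V(b,0)=F(b)$ and $V(b,1)=1$.
- **(V2)** $0\le V_b\le V_y$. The derivative $V_b$ is nonincreasing in both variables, and $V$ is convex in $y$.
- **(V3)** For $b\le u$ and $u>0$,
$$V(b,1-b)-V(b,y)\le\kappa(u-b)V_y,\qquad 1-V(b,y)\le\kappa\big[uV_y+(\kappa-1)b(V_b+V_y)\big].$$
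- **(V4)** $V(b,1-b)-F(b)\le\kappa(1-b)F'(b)$.

*Proof for $\gamma\ge2/11$.* Here $F=F_0$. Let
$$V(b,y)=1-(u^{-a}+ab)^{-\gamma/a}=1-u^\gamma\big(1-F(t)\big),\qquad t\triangleq bu^a .$$
Then (V1) holds, and (V4) is Lemma 2. The derivatives are
$$V_b=\gamma(u^{-a}+ab)^{-1-\gamma/a}=\gamma(1-V)w_0(t)u^a,\qquad V_y=u^{\gamma-1}F'(t)=\gamma(1-V)w_0(t)/u .$$
These formulas give (V2). The right side of the second inequality of (V3) equals
$$(1-V)w_0(t)\big[1+(\kappa-1)b(u^a+1/u)\big]\ \ge\ (1-V)w_0(t)(1+at)=1-V .$$
For the first inequality, put $s=b/u\in[t,1]$. Convexity and (V4) give $V(t,1-s)-F(t)\le\kappa(1-s)F'(t)$. Multiply by $u^\gamma$ and use the scaling identity $1-V(b,1-us)=u^\gamma(1-V(t,1-s))$.

*Proof for $\gamma\le2/11$.* Now $\kappa\ge5.5$ and $\lambda\ge10$. Integrating $F'\le\gamma w_2$ gives
$$\rho\le\frac{\gamma\ln\kappa}{\kappa-1}\le0.379\,\gamma<0.07 .$$
In the other direction, $\rho\ge1-\mathrm e^{-x}$ with $x=\gamma\ln\lambda/a\le0.047$. Hence $\rho\ge0.97\,\gamma\ln10/a$.

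Let $\nu$ be uniform on $[2/3,\,0.67]$ and put $c=\nu\gamma/\rho$, so that $1/c\le0.569$. Define
$$V(b,y)=1-u^\gamma+\xi(y)F(b),\qquad\xi(y)\triangleq\mathbb E(1-cy)_+ .$$
The function $\xi$ is $C^1$, convex and nonincreasing, with $\xi(0)=1$ and $\xi(1)=0$. So (V1) holds. We claim that for every $\nu$,
$$cF(b)\le\gamma\big(1-w_2(b)\big)=\frac{\gamma t}{1+t},\qquad t\triangleq(\kappa-1)b.\tag{9}$$
If $t/(1+t)\ge\nu$, this follows from $cF\le c\rho=\nu\gamma$. Otherwise we use $F(b)\le2\gamma\ln(1+t)/a$ and the fact that $(1+t)\ln(1+t)/t$ is increasing. They give
$$cF(b)\le\frac{2\nu\gamma\ln(1+t)}{0.97\ln10}\le\frac{\gamma t}{1+t}\cdot\frac{2\ln\frac1{1-\nu}}{0.97\ln10}.$$
The last fraction is below $2.22/2.23$, which proves (9).

By (9) and $u^{\gamma-1}\ge1$,
$$V_y\ge\gamma u^{\gamma-1}w_2(b)\ge F'(b)\ge V_b .$$
This gives (V2). With $s=b/u\ge b$, we also get $\kappa V_y\ge u^{\gamma-1}w_2(s)\ge u^{\gamma-1}w_1(s)$. Therefore
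$$V(b,1-b)-V(b,y)\le u^\gamma-b^\gamma=(u-b)u^{\gamma-1}w_1(s)\le\kappa(u-b)V_y,$$
$$1-V\le u^\gamma=u^{\gamma-1}w_2(s)\big(u+(\kappa-1)b\big)\le\kappa V_y\big(u+(\kappa-1)b\big).$$
This proves (V3).

For (V4) it suffices to show, for each $\nu$, that
$$1-b^\gamma-\min\{1,c(1-b)\}F(b)\le\kappa(1-b)F'(b).$$
If $c(1-b)\ge1$, this is the second term of (3). Otherwise $b>0.431$, and we must show $w_1(b)\le cF(b)+\kappa F'(b)$. Concavity gives $cF(b)\ge c\rho-c(1-b)F'(b)\ge\frac23\gamma-F'(b)$. By the first term of (3),
$$cF+\kappa F'\ \ge\ \frac23\gamma+\frac{(\kappa-1)\gamma(1-\rho)}{1+ab}\ \ge\ \gamma\Big(\frac23+\frac{0.93}{2b+2/9}\Big).$$
On the other hand, $w_1(b)\le\gamma\ln(1/b)/(1-b)\le\gamma/\sqrt b$. With $s=\sqrt b>0.656$, the required comparison is equivalent to
$$\tfrac12(2s-1)^3+\big(\tfrac49-0.21\big)s\ \ge\ \tfrac16 .$$
The left side is increasing and exceeds $0.168$ at $s=0.656$. ∎

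### C.2 Disguising the Hidden Elements

Fix a small $\eta>0$. Below, $o(1)$ denotes a quantity that can be made uniformly small by first choosing $\delta$ small and then $K$ large.

A *state* is a pair $\mu=(b,y)$ of nonnegative numbers with $b+y\le1$. A *move* $\alpha=(\alpha_b,\alpha_f,\alpha_o)\ge0$ satisfies $\alpha_b+\alpha_f\le u-b$ and $\alpha_o\le b$. It leads to
$$\mu'=(b+\alpha_b-\alpha_o,\ y+\Delta),\qquad\Delta\triangleq\alpha_f+\alpha_o .$$
Write $|\alpha|=\alpha_b+\Delta$. For a vector $g=(g_b,g_y)$, define the cost
$$C_g(\alpha)\triangleq g_b\alpha_b+g_y\alpha_f+\big(\kappa g_y+(\kappa-1)g_b\big)\alpha_o .$$
Let $V^0(b,y)\triangleq F(b+y)$. With all gradients taken at $\mu$, and $y<1$, we have:

- **(a)** $V^0(\mu')-V^0(\mu)\le\kappa C_{\nabla V^0}(\alpha)$;
- **(b)** $V(\mu')-V(\mu)\le\kappa C_{\nabla V}(\alpha)$;
- **(c)** $V(\mu')-V(\mu)\le\kappa C_{\nabla V^0}(\alpha)+o(1)|\alpha|$, provided $y\le\delta$.

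Statement (a) follows from the concavity of $F$.

For (b), property (V2) gives $V(\mu')\le V(b,y+\Delta)+\alpha_bV_b$. Moreover,
$$V(b,y+\Delta)-V(b,y)\le\kappa\big[\Delta V_y+(\kappa-1)(\Delta-u+b)_+(V_b+V_y)\big].\tag{10}$$
Indeed, the left side is convex in $\Delta$ and the right side is affine on $[0,u-b]$ and on $[u-b,u]$. Both sides vanish at $\Delta=0$, and (V3) covers $\Delta=u-b$ and $\Delta=u$. Since $(\Delta-u+b)_+\le\alpha_o$, statement (b) follows.

For (c), note that (10) also holds at $y=0$ with both derivatives replaced by $F'(b)$. The two breakpoints are now covered by (V4) and by the first term of (3). For $y\le\delta$,
$$V(b,y+\Delta)-V(b,y)\le V(b,\Delta)-V(b,0)+o(1)\Delta .$$
This uses uniform continuity of $V_y$ on $\{y\le3/4\}$ when $\Delta\le1/2$, and uniform continuity of $V$ otherwise. Together with $V_b\le F'(b)=F'(b+y)+o(1)$, it gives (c).

Since $\int_0\mathrm dy/y$ diverges, there are $\delta'>0$ and a nonincreasing $C^1$ function $\theta$ with $\theta=1$ on $[0,\delta']$, $\theta=0$ on $[\delta,1]$, and $|y\theta'(y)|\le\delta$. Put
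$$W\triangleq\theta(y)V^0+(1-\theta(y))V .$$
Since $V-V^0=O(y)$ for $y\le\delta$, we have $\nabla W=\theta\nabla V^0+(1-\theta)\nabla V+o(1)$. In particular $0\le W_b\le W_y+o(1)$. With $\theta_1=\theta(y)\ge\theta_2=\theta(y+\Delta)$,
$$W(\mu')-W(\mu)=\theta_2\big[V^0(\mu')-V^0(\mu)\big]+(1-\theta_2)\big[V(\mu')-V(\mu)\big]+(\theta_1-\theta_2)(V-V^0)(\mu).\tag{11}$$
The last term is $O(\delta\Delta)$, because $y(\theta_1-\theta_2)\le\delta\Delta$. Apply (a), (c) and (b) with weights $\theta_2$, $\theta_1-\theta_2$ and $1-\theta_1$ respectively. This yields
$$W(\mu')-W(\mu)\le\kappa C_{\nabla W}(\alpha)+o(1)|\alpha|.\tag{12}$$

### C.3 The Set Function

Choose one *hidden* element in each part, uniformly and independently. Let $O$ be the set of hidden elements, and call the other elements *ordinary*. For $R\subseteq\mathcal U$, let $y=|R\cap O|/K$. Let $b$ be the fraction of parts that meet $R$ but whose hidden element is not in $R$. With derivatives taken at $(b,y)$, define
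$$\chi(R)\triangleq\begin{cases}\kappa W_b+(\kappa-1)W_y&\text{if $R$ contains a hidden and an ordinary element of the same part,}\\ \lambda W_b&\text{otherwise, if $R$ is infeasible,}\\0&\text{if $R$ is feasible.}\end{cases}$$
Then set
$$g(R)\triangleq W(b,y)+\frac{\chi(R)+\eta|R|}K,\qquad f(R)\triangleq\min\{1-\eta,\ g(R)\},$$
with $f(R)=1-\eta$ when $y=1$. Thus $f(\emptyset)=0$ and $\mathrm{OPT}=f(O)=1-\eta$.

Fix $y_1\in(1/2,1)$ such that $V\ge1-\eta$ for $y\ge y_1$. In that region $f=1-\eta$. On $\{y\le(1+y_1)/2\}$, the gradient of $W$ is bounded and uniformly continuous.

**Monotonicity.** Only sets with $y<y_1$ matter. Up to $o(1)$, adding an element changes $KW$ by $0$, $W_b$, $W_y$ or $W_y-W_b$. It changes $\chi$ by $0$, $\lambda W_b$, $\kappa W_b+(\kappa-1)W_y$ or $(\kappa-1)(W_y-W_b)$. Each of these is at least $-o(1)$, and the term $\eta|R|$ absorbs the error.

**Feasible submodularity ratio.** Let $A$ be feasible and let $T$ be disjoint from $A$. If $f(A+e)=1-\eta$ for some $e\in T$, then (1) is immediate. So assume that $y(A)<y_1$ and $f(e|A)=g(e|A)$ for all $e\in T$. Up to $o(1)$, the quantity $Kf(e|A)-\eta$ is as follows.

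| Content of $A$ in the part of $e$ | $e$ ordinary | $e$ hidden |
|---|---|---|
| nothing | $W_b$ | $W_y$ |
| an ordinary element | $\lambda W_b$ | $\kappa W_y+(\kappa-1)W_b$ |
| the hidden element | $\kappa W_b+(\kappa-1)W_y$ | not possible |

Let $\Sigma$ be the sum of these entries over $e\in T$. Since $\kappa>1$, it suffices to prove
$$Kf(T|A)\le\kappa\Sigma+(\eta+o(1))|T|.\tag{13}$$

*Case $|T|>\sqrt K$.* Adding $T$ is a move $\alpha$. Here $\alpha_b$ is the fraction of parts that were empty and receive only ordinary elements. Likewise $\alpha_f$ and $\alpha_o$ are the fractions of parts, respectively empty and occupied, that receive their hidden element. We have $K|\alpha|\le|T|$ and $KC_{\nabla W}(\alpha)\le\Sigma+o(1)|T|$. Also,
$$f(A\cup T)\le W(\mu')+O(1/K)+\eta|A\cup T|/K,$$
because either $\chi(A\cup T)$ is bounded or $W(\mu')\ge1-\eta$. So (12) gives (13).

*Case $|T|\le\sqrt K$.* The gradient changes by $o(1)$. So, up to $o(1)|T|$, the quantity $Kg(T|A)-\eta|T|$ is $\chi(A\cup T)$ plus a contribution $0$, $W_b$, $W_y$ or $W_y-W_b$ from each part. Charge $\chi(A\cup T)$ to one part that witnesses it.

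- An uncharged part contributes at most the table entry of one of its new elements.
- If the charged part was occupied in $A$, its total contribution equals the table entry of one of its new elements.
- If the charged part was empty in $A$, its total contribution is $\kappa(W_b+W_y)$ or $2\kappa W_b$. This is $\kappa$ times the sum of the entries of two of its new elements.

Summing over the parts and using $f\le g$ gives (13).

### C.4 Indistinguishability

Let $t(R)$ be the fraction of parts that meet $R$. If $y(R)\le\delta'$, then $W_b=W_y=F'(t)$, and $f(R)$ equals
$$f_0(R)\triangleq\min\Big\{1-\eta,\ F(t)+\frac{\lambda F'(t)\,\mathbf 1[R\text{ infeasible}]+\eta|R|}K\Big\}.$$
This function does not depend on $O$. If $|R|\ge K/\eta$, then $f(R)=f_0(R)=1-\eta$ as well.

Take $N=\lceil2/(\eta\delta')\rceil$. A fixed set with $|R|<K/\eta$ has $\mathbb E\,y(R)\le\delta'/2$. By Hoeffding's inequality, $y(R)>\delta'$ with probability at most $\exp(-\delta'^2K/2)$.

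Fix the random bits of an algorithm with at most $\exp(\delta'^2K/4)$ queries, and run it on $f_0$. Its queries and its output do not depend on $O$. With probability $1-o(1)$, the functions $f$ and $f_0$ agree on all of these sets. In that case the run on $f$ is identical, and its output has value at most $\rho+\eta$. So for some $O$ the expected ratio is at most $(\rho+\eta)/(1-\eta)+o(1)$. Choosing $\eta$ small completes the proof. ∎

## Appendix D. Proof of Theorem 5

### D.1 Reduction to a Profile in Three Variables

Choose $O$ as in Appendix C. The *state* of a set is now $\mu=(p,q,z)$. Its coordinates are the fractions of parts in which the set contains an ordinary element, the hidden element, and both. The states form a simplex.

A *move* adds elements and is described by five fractions of parts:

- $\alpha_b$: empty, and receives only ordinary elements;
- $\alpha_f$: empty, and receives only the hidden element;
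- $\alpha_2$: empty, and receives both kinds;
- $\alpha_o$: holds only ordinary elements, and receives the hidden one;
- $\alpha_v$: holds only the hidden element, and receives ordinary ones.

Thus
$$\Delta p=\alpha_b+\alpha_v+\alpha_2,\qquad\Delta q=\alpha_f+\alpha_o+\alpha_2,\qquad\Delta z=\alpha_o+\alpha_v+\alpha_2 .$$
For a function $W$ of the state, the first-order sum of the individual gains is
$$L_W\triangleq W_p\Delta p+W_q\Delta q+W_z(\alpha_o+\alpha_v).$$

Let $\rho^*$ be the claimed bound. It suffices to find, for every $\eta'>0$, a $C^1$ function $W\ge0$ and a number $\delta'>0$ such that:

- **(W1)** $W_p,W_q,W_z\ge-\eta'$, and $W(\mu')-W(\mu)\le\kappa L_W+\eta'(\Delta p+\Delta q)$ for every move;
- **(W2)** for $q\le\delta'$, the value $W(p,q,0)$ depends only on $p+q$ and is at most $\rho^*+\eta'$;
- **(W3)** $W(0,1,0)-W(0,0,0)\ge1-\eta'$.

Indeed, let $f=W-W(0,0,0)+\eta(p+q)$. A second ordinary element in a part has no effect, so such elements can be discarded from $T$ in (1). For each remaining element, $Kf(e|A)$ is $\eta+o(1)$ plus one of $W_p$, $W_q$, $W_p+W_z$, $W_q+W_z$. If $\eta'$ is small in terms of $\eta$ and $\gamma$, and $K$ is large, (W1) shows that $f$ is monotone and $\gamma$-weakly submodular.

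Take $N=\lceil2/\delta'\rceil$. A fixed feasible set has $q\le\delta'$ except with probability $\exp(-\delta'^2K/2)$, and then so do all its subsets. By (W2), the values of these sets depend only on their sizes. The argument of Appendix C.4 now applies.

### D.2 The Bound $\rho_1$

Let $\bar w=\max\{w_0,w_1\}$, which is nonincreasing. Let $F_1(p)=1-\exp(-\gamma\int_0^p\bar w)$, extended along its tangent beyond $p=1$. This function is concave and $C^1$. For small $\iota>0$ put $\sigma=1-\iota$ and
$$V=1-(1-\sigma q)^\gamma\big(1-F_1(p)\big),\qquad V^0=F_1(p+q+az).$$
We verify (a), (b) and (c) of Appendix C.2, with $L$ in place of $C$ and $q$ in place of $y$.

By concavity, $V^0(\mu')-V^0(\mu)\le L_{V^0}+aF_1'\alpha_2$. Since $L_{V^0}\ge2F_1'\alpha_2$, this gives (a). Next, with $q'=q+\Delta q$,
$$V(\mu')-V(\mu)\le V_p\Delta p+\big(1-F_1(p)\big)\big[(1-\sigma q)^\gamma-(1-\sigma q')^\gamma\big].$$
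The bracket is at most $\sigma\Delta q(1-\sigma q)^{\gamma-1}$, which gives (b).

If $q\le\delta\le\iota$, then $\sigma/(1-\sigma q)\le1$, so the bracket is also at most $1-(1-\Delta q)^\gamma$. We claim
$$1-(1-\Delta q)^\gamma\le\bar w(p)(\Delta q+a\alpha_o).\tag{14}$$
As a function of $(\alpha_f+\alpha_2,\alpha_o)\in[0,1-p]\times[0,p]$, the left side is convex and the right side is linear. So it suffices to check the corners. The corner $(1-p,0)$ follows from $\bar w\ge w_1$. The corner $(1-p,p)$ follows from $\bar w\ge w_0$. The corner $(0,p)$ follows from $1-(1-p)^\gamma\le p$ and $\lambda w_0\ge1$. Since $(1-F_1)\bar w=\kappa F_1'$, inequality (14) gives (c).

By (11), the function $W=\theta(q)V^0+(1-\theta(q))V$ satisfies (W1)–(W3) with $\rho^*=\rho_1$, once $\iota$ and then $\delta$ are small. This proves part 2.

For Remark 3, only moves with $\alpha_o=\alpha_v=\alpha_2=0$ occur, so we may take $\bar w=w_1$. Give all infeasible sets one large constant value, which makes queries to them useless. The resulting bound is $1-\exp(-\gamma\int_0^1w_1)\le\pi^2\gamma^2/6$.

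### D.3 The Exact Bound for $\gamma\ge2/3$

Now $a\le1$ and $F=F_0$. Put $u=1-q$ and
$$P=p-a(pq-z)_+\ge0,\qquad h=-\ln u+\frac{\ln(1+aP)}a,\qquad V=1-\mathrm e^{-\gamma h}.$$
Then $V$ is continuous, $V(p,0,0)=F(p)$, and $V=1$ when $q=1$.

**Lemma 4.** If $q<1$ and $pq\ne z$, then $V_p,V_q,V_z\ge0$, and $V(\mu')-V(\mu)\le\kappa L_V$ for every move.

*Proof.* Let $\ell=L_h$, $x=\Delta q/u$ and $w=w_0(P)$. The inequality to prove is $1-\mathrm e^{-\gamma\Delta h}\le\ell$, where $\Delta h=h(\mu')-h(\mu)$.

If $pq<z$, then $\nabla h=(w,1/u,0)$. Since $P\le p$ at every state, $\Delta h\le-\ln(1-x)+w\Delta p$. Hence $1-\mathrm e^{-\gamma\Delta h}\le x+w\Delta p=\ell$.

Now let $pq>z$, so that $\nabla h=\big(w(1-aq),\ 1/u-apw,\ aw\big)$. Put $\omega=uw$. Since $a\le1$,
$$\frac1\omega\ge\frac{1+ap-a^2pq}{1-q}\ge ap+\frac1u .$$
It follows that
$$uh_q=1-ap\omega\ge\frac\omega u,\qquad u(h_q+h_z)=1+a\omega(1-p),\qquad u(h_q+h_p)\ge\omega\Big(2+\frac{q^2}u\Big).\tag{15}$$
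In particular all partial derivatives are nonnegative.

Write $x_f,x_o,x_2$ for $\alpha_f/u,\alpha_o/u,\alpha_2/u$, so $x=x_f+x_o+x_2$. The fraction of empty parts is $1-p-q+z<(1-p)u$, so $x_f+x_2\le1-p$. By (15),
$$\ell-2\omega x_2\ \ge\ \omega x_f+x_o+\omega q^2x_2/u.\tag{16}$$

We may assume $\ell<1$. Let $\Lambda(t)=-\ln(1-t)-t$. The change in $P$ is at most $(1-aq)\Delta p-ap\Delta q+a\Delta z$. By concavity of the logarithm, $\Delta h\le\Lambda(x)+\ell+a\omega x_2$. We need $\Delta h\le\kappa(\ell+\Lambda(\ell))$, so it suffices to show
$$\Lambda(x)-\Lambda(\ell)\le(\kappa-1)\big(\ell-2\omega x_2+\Lambda(\ell)\big).\tag{17}$$

If $x\le\ell$, this follows from (16). Assume $x>\ell$. Put $\vartheta=(p+q-1)_+/p\le q$ and $v=x_f+\vartheta x_2\le1-p$. We have $1-u(h_q+h_p)=\omega(ap+aq-1)\le ap\omega\vartheta$. Together with (15), this gives
$$x-\ell\le a\omega\big(pv-(1-p)x_o\big)\le a\omega v(p-x_o)\le a\omega v(1-x).\tag{18}$$
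Hence $x<1$. By convexity,
$$\Lambda(x)-\Lambda(\ell)\le(x-\ell)\frac x{1-x}\le(\kappa-1)\big(2x\omega\vartheta x_2+2x\omega x_f\big).$$
We bound the two terms in parentheses separately.

For the first term, note that $\vartheta>0$ implies $p>u$. So $\vartheta(1-p)\le q^2/(4u)$. Also $2\omega\vartheta x_2\le2uq\le1$ and $x\le1-p+x_o$. Therefore
$$2x\omega\vartheta x_2\le\omega q^2x_2/u+x_o.\tag{19}$$

For the second term, (16) gives $\omega x_f\le\omega v\le\ell$, so (18) gives $x\le2\ell/(1+\ell)$. Consider $\psi(\ell)=-(1+\ell)\ln(1-\ell)/\ell^2$. It equals $1/\ell$ plus a power series with positive coefficients, so it is convex on $(0,1)$. Since $\psi(0.6)>4.07$ and $0<\psi'(0.6)<0.1$, we have $\psi>4$. Hence
$$\Lambda(\ell)\ge\frac{4\ell^2}{1+\ell}-\ell\ge(2x-1)\ell .$$
Since also $\Lambda(\ell)\ge0$ and $\omega x_f\le\ell$, we conclude that
$$2x\omega x_f\le\omega x_f+\Lambda(\ell).\tag{20}$$
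Adding (19) and (20) and using (16) proves (17). ∎

It remains to smooth $V$ and disguise the hidden elements. For small $\iota>0$, let $\tilde\mu$ be a random state with a smooth density supported in $\{p,q\in[\frac14,\frac13],\ 0<z<\iota/32\}$. Put
$$\tilde V(\mu)\triangleq\mathbb E\,V\big((1-\iota)\mu+\iota\tilde\mu\big).$$
This function is smooth and converges uniformly to $V$ as $\iota\to0$. The mixed states stay away from $q=1$, where $V$ is Lipschitz, so $\nabla\tilde V=(1-\iota)\mathbb E\nabla V$. A move at $\mu$, scaled by $1-\iota$, is a move at the mixed state. Averaging Lemma 4 shows that $\tilde V$ satisfies (W1) with no error.

If $q\le\iota^2/32$, the mixed state satisfies $pq>z$ and lies within $O(\iota)$ of $(p,0,0)$. The formula for $\nabla h$ then gives
$$\nabla\tilde V=F'(p)\,(1,1,a)+O(\iota).$$
Let $\tilde F(t)=\tilde V(t,0,0)$, extended along its tangent beyond $t=1$, and let $V^0=\tilde F(p+q+az)$. The difference $V^0-\tilde V$ vanishes at $q=0$ and has gradient $O(\iota)$ on $\{q\le\iota^2/32\}$. So it is $O(\iota q)$ there.

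Take $\theta$ as in Appendix C.2 with $\delta=\iota^2/32$, and set
$$W\triangleq\tilde V+\theta(q)\,(V^0-\tilde V).$$
The added term has gradient $O(\iota)$, so (W1) holds for small $\iota$. For $q\le\delta'$ we have $W(p,q,0)=\tilde F(p+q)\le\tilde F(1)$. As $\iota\to0$, we have $\tilde F(1)\to\rho$ and $W(0,1,0)-W(0,0,0)\to1$. Thus (W2) and (W3) hold with $\rho^*=\rho$, which proves part 1. ∎
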